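# How Proportional Can One Moral Machine Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Participatory systems often compress many people's linear preferences into one vector, which then decides every future dilemma. Feffer, Heidari and Lipton showed that averaging gives a homogeneous minority less than its proportional share. We ask what *any* such mechanism can promise to groups whose members hold similar, rather than identical, views. The answer is governed by $C=(11+\sqrt{61})/12\approx1.5675$, Melas's best constant in the centered Hardy–Littlewood maximal inequality. For truthful reports and any known distribution of dilemmas without ties, we prove the following. (a) With two features, there are populations in which every aggregate vector holds some small, almost unanimous minority to at most about $1/C\approx63.8\%$ of its share. (b) In every dimension, some vector satisfies extended and full justified representation within the factor $C$, and no minority can block it by more than that factor. Thus $C$ is the exact worst-case factor. (c) When the preference vectors span a plane, a reweighted average attains this bound for every coalition, even counting only contested cases. (d) In dimension $d\ge200$, some vector gives a full share to every homogeneous group and to a member of every coalition of weight at most $\frac12-\sqrt{2/(d-3)}$.

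## 1 Introduction

An automated system may face the same kind of ethical dilemma millions of times, and the people it serves may disagree about how it should act. One response is to learn a scoring function for each person and merge these functions. Noothigattu et al. [11] did this with the Moral Machine data [1], using linear scores and averaging their parameters.

Feffer, Heidari and Lipton [6] examined that mechanism for two internally homogeneous groups, working mainly with two features. They found that a minority of weight $\alpha$ wins less than an $\alpha$ fraction of the contested cases, even under truthful reporting. Randomized dictatorship is proportional, but only in expectation. Their analysis leaves open whether the fault lies with averaging or with the decision to deploy a single vector at all.

For homogeneous groups, the fault lies with averaging. Baharav et al. [3] proved that, under spherical symmetry, the *angular mean* agrees with every homogeneous group of weight $\alpha$ on at least an $\alpha$ fraction of dilemmas. But learned vectors rarely coincide exactly. If a minority consists of a thousand slightly different people, this guarantee treats them as a thousand negligible groups.

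In this paper, we drop homogeneity. Following the literature on justified representation, we ask that every cohesive coalition have at least one member whose agreement with the aggregate is proportional to the weight of the *whole* coalition. Assuming truthful reports and a known, tie-free distribution of dilemmas, we find that:

(i) with two features, no mechanism that outputs a vector can meet this demand within any factor below $C=(11+\sqrt{61})/12$, and the same holds in every dimension for mechanisms that output a linear combination of the reports (Theorem 1);

(ii) when the preference vectors span a plane, a reweighted average achieves the factor $C$ for every coalition, on the contested cases alone (Theorem 2);

(iii) in every dimension, one vector achieves the factor $C$ for full justified representation and for core stability against all minorities (Theorem 3);

(iv) when the preference vectors span at least three dimensions, a reweighted average avoids all loss for coalitions of weight at most $1/32$ (Theorem 4); and

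(v) with at least 200 features, some vector avoids all loss for coalitions up to a weight that tends to one half as the dimension grows (Theorem 5).

Sub-proportionality can therefore be forced by the choice of a single linear rule, however that rule is computed. Its worst-case size is exactly the constant in a sharp inequality of harmonic analysis.

## 2 Related Work

**Aggregating linear preferences.** The closest work is that of Baharav et al. [3]. Their proportionality theorem concerns individual voter types and spherically symmetric distributions. We treat coalitions of different types and arbitrary tie-free distributions. Section 4.2 shows that the angular mean can lose a factor approaching 2 on such coalitions. Ge et al. [7] study efficiency and majoritarian axioms for linear rewards. Wojtowicz et al. [13] reproduce the cardinal welfare of randomized dictatorship with a single model that responds stochastically. Our rules decide deterministically.

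**Proportional representation.** Extended justified representation is due to Aziz et al. [2]. We use the version for repeated decisions of Chandak, Goel and Peters [4], who show that it can be satisfied when decisions need not come from one scoring function. Full justified representation is adapted from Peters, Pierczyński and Skowron [12], and the core from Fain, Munagala and Shah [5]. For unrestricted rankings, Lederer, Peters and Wąs [9] initiated the study of proportional pairwise agreement. Lederer [8] guarantees a group of weight $\alpha$ that an $\alpha$ fraction of comparisons, up to rounding, each please some member. That member may vary between comparisons, and the accompanying bound on average agreement is about $\alpha/4$.

**Tools.** The value of $C$ comes from Melas [10], whose theorem we use without reproving it. We also use Helly's theorem on the line and the Borsuk–Ulam theorem. Using the latter to make a vector orthogonal to leading eigenvectors is a familiar device from the theory of widths.

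## 3 Problem Setup

The population consists of *types* $N=\{1,\dots,n\}$. Type $i$ has a nonzero preference vector $\theta_i\in\mathbb R^d$, where $d\ge2$, and a weight $\alpha_i>0$. The weights sum to 1. A *coalition* is a nonempty set $S\subseteq N$, and $\alpha(S)$ is its total weight. It is a *minority* if $\alpha(S)\le1/2$.

A dilemma between alternatives $x$ and $y$ is described by $z=x-y$. A vector $\theta\neq0$ decides it by the sign of $\theta\cdot z$. Dilemmas follow a distribution $\nu$, which we assume throughout to be **tie-free**:
$$\nu\{z:\theta\cdot z=0\}=0\quad\text{for every }\theta\ne0 .$$
This covers independent alternatives with any density, as well as the uniform distribution on a sphere. All aggregate vectors are understood to be nonzero.

Let $D(\theta,\theta')$ be the probability that $\theta$ and $\theta'$ decide differently. This is a pseudometric, and it is continuous by dominated convergence. The *agreement* of type $i$ with $\theta$ is
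$$u_i(\theta)=1-D(\theta,\theta_i)=D(\theta,-\theta_i).$$
The triangle inequality gives
$$|u_i(\theta)-u_i(\theta')|\le D(\theta,\theta')\le u_i(\theta)+u_i(\theta').\tag{1}$$

A dilemma is *contested* if the types do not all decide it alike. A statement holds *on contested cases* if it holds with $\nu$ conditioned on that event, which is then assumed to have positive probability. The conditioned distribution is again tie-free.

A *reweighted average* is a nonzero vector $\sum_i\lambda_i\theta_i$ with all $\lambda_i\ge0$. It follows every unanimous verdict, so its overall agreement with each type is at least its agreement on contested cases.

**Proportionality for coalitions.** Write $b(S,\theta)=\max_{i\in S}u_i(\theta)$.

**Definition 1.** Let $\kappa\ge1$.

- A vector $\theta$ satisfies *$\kappa$-extended justified representation* ($\kappa$-EJR) if $b(S,\theta)\ge\alpha(S)w/\kappa$ whenever $S$ is unanimous on a fraction $w$ of dilemmas.
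- It satisfies *$\kappa$-full justified representation* ($\kappa$-FJR) if the same inequality holds whenever some vector $\theta'$ has $u_i(\theta')\ge w$ for all $i\in S$.
- A coalition $S$ *$\kappa$-blocks* $\theta$ if some decision policy, linear or not, gives each $i\in S$ agreement greater than $\kappa u_i(\theta)/\alpha(S)$. The *$\kappa$-core* consists of the vectors that no coalition $\kappa$-blocks.

Membership in the $\kappa$-core implies $\kappa$-FJR. In turn, $\kappa$-FJR implies $\kappa$-EJR, by taking $\theta'$ to be a member's vector. Since agreement is at most 1, a coalition with $b(S,\theta)\ge\alpha(S)/\kappa$ cannot $\kappa$-block. We will repeatedly use the following observation, obtained by taking $t=b(S,\theta)$:
$$\alpha\{i\in O:u_i(\theta)\le t\}\le\kappa t\ \text{ for all }t\ge0\quad\Longrightarrow\quad b(S,\theta)\ge\alpha(S)/\kappa\ \text{ for all coalitions }S\subseteq O.\tag{2}$$

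**Every plane is a circle of length two.** Under spherical symmetry, $D$ is the angle divided by $\pi$ [6, Proposition 1]. Within a plane, this remains true for every $\nu$ after a change of coordinate. Let $\mathbb T=\mathbb R/2\mathbb Z$, with arc distance $\delta\le1$.

**Proposition 1.** *Let $\Pi$ be a two-dimensional subspace, and let $e(r)$ be its unit vector at angle $r$. There is a continuous nondecreasing $\varphi:\mathbb R\to\mathbb R$ such that $\varphi(r+\pi)=\varphi(r)+1$ and*
$$D(e(r),e(r'))=\varphi(r')-\varphi(r)\qquad\text{whenever }0\le r'-r\le\pi .$$

*Proof.* For almost every $z$, the zeros of $r\mapsto e(r)\cdot z$ are simple and spaced $\pi$ apart. Let $\varphi(r)$ be the expected number of zeros between $0$ and $r$, counted negatively if $r<0$. Each fixed $r$ is a zero with probability 0, so $\varphi$ is continuous. Almost surely, an interval of length at most $\pi$ contains one zero if its endpoints have different signs, and none otherwise. ∎

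We also write $\varphi$ for the induced map from $\Pi\setminus\{0\}$ onto $\mathbb T$. It satisfies $D(\theta,\theta')=\delta(\varphi(\theta),\varphi(\theta'))$. In particular, $D$ is additive along every segment that avoids the origin.

## 4 Findings

### 4.1 From Maximal Functions to Aggregate Vectors

By (2), a good aggregate is a point around which no ball contains too much of the weight placed at the vectors $-\theta_i$. Maximal functions measure exactly this. For a finitely supported positive measure $\sigma$ on $\mathbb R$, with total mass $\|\sigma\|$, put
$$M\sigma(x)=\sup_{t>0}\frac{\sigma[x-t,x+t]}{2t}.$$

**Melas's theorem** [10, Theorem 1, Proposition 1(ii), and (2.2)–(2.3)]. *Let $C=(11+\sqrt{61})/12$.*

- **(M1)** *For every such $\sigma$ and every $\lambda>0$, the set $\{M\sigma>\lambda\}$ has length at most $C\|\sigma\|/\lambda$.*
- **(M2)** *For every $\varepsilon>0$, there are a nonzero such $\sigma$ and a compact interval $E$ containing its support, with $|E|\ge2(C-\varepsilon)\|\sigma\|$, such that every $x\in E$ has some $t>0$ with $\sigma[x-t,x+t]\ge t$.*

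**Lemma 1.** *Let $\sigma$ be a finitely supported positive measure.*

*(a) If $\sigma$ is a measure on $\mathbb R$ of mass at most $m$, then every closed interval of length $\ell>0$ contains a point $x$ with $\sigma[x-t,x+t]\le2Cmt/\ell$ for all $t\ge0$.*

*(b) If $\sigma$ is a measure on $\mathbb T$ of mass 1, then some $x\in\mathbb T$ has $\sigma\{y:\delta(x,y)\le t\}\le Ct$ for all $t\ge0$.*

*Proof.* (a) Using open intervals in the definition of $M\sigma$ gives the same supremum. Hence $M\sigma$ is lower semicontinuous and attains a minimum on the given interval. By (M1), this minimum is at most every $\lambda>Cm/\ell$. The case $t=0$ follows by taking a limit.

(b) Lift $\sigma$ periodically to $\mathbb R$ and restrict it to $[-1,2k+1)$, where its mass is $k+1$. Applied to $[0,2k]$, part (a) gives a point of $\mathbb T$ satisfying the claim with constant $C(1+1/k)$ for $t<1$. The claim is trivial for $t\ge1$. By lower semicontinuity, a limit point as $k\to\infty$ satisfies it with constant $C$. ∎

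The next two lemmas carry these statements into arbitrary dimension.

**Lemma 2.** *Let $\Gamma$ be a set of vectors on which $D(\theta^\circ,\cdot)$ takes every value in $[0,\ell]$, for some vector $\theta^\circ$ and some $\ell>0$. Let $O\subseteq N$ have weight at most $m$. Then some $\theta\in\Gamma$ satisfies $D(\theta^\circ,\theta)\le\ell$ and*
$$\alpha\{i\in O:u_i(\theta)\le t\}\le 2Cmt/\ell\qquad\text{for all }t\ge0 .$$

*Proof.* Place mass $\alpha_i$ at the real number $q_i=D(\theta^\circ,-\theta_i)$ for each $i\in O$. Choose $x\in[0,\ell]$ by Lemma 1(a), and choose $\theta\in\Gamma$ with $D(\theta^\circ,\theta)=x$. The triangle inequality gives $|x-q_i|\le u_i(\theta)$, which proves the claim. ∎

**Lemma 3.** *Every two-dimensional subspace $\Pi$ contains a vector $\theta$ with $b(S,\theta)\ge\min\{\alpha(S)/C,\,1/3\}$ for every coalition $S$. The preference vectors need not lie in $\Pi$.*

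*Proof.* Fix a type $i$. For each $\theta\in\Pi$ with $u_i(\theta)<1/3$, consider the closed arc of $\mathbb T$ with center $\varphi(\theta)$ and radius $u_i(\theta)$. By (1), any two of these arcs intersect.

Fix one of them. Every point of every arc is at distance less than $1/3+2/3=1$ from its center, so all the arcs miss the point opposite that center. Cutting $\mathbb T$ there gives pairwise intersecting compact intervals on a line. These have a common point $q_i$. If there are no arcs, choose $q_i$ arbitrarily. In either case, for all $\theta\in\Pi$,
$$u_i(\theta)<1/3\quad\Longrightarrow\quad\delta(\varphi(\theta),q_i)\le u_i(\theta).$$

Apply Lemma 1(b) to the masses $\alpha_i$ at the points $q_i$, and take $\theta$ with $\varphi(\theta)=x$. If $t=b(S,\theta)<1/3$, then $q_i$ lies within $t$ of $x$ for every $i\in S$. Hence $\alpha(S)\le Ct$. ∎

### 4.2 In the Plane, Every Mechanism Is Sub-Proportional

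**Theorem 1.** *Fix a tie-free distribution on $\mathbb R^d$, a two-dimensional subspace $\Pi$, and $0<\varepsilon<1/4$. There is a population with vectors in $\Pi$ for which almost every dilemma is contested and the following holds. For every $\theta\in\Pi$, some coalition $S$ has weight at most $\varepsilon$, is unanimous on at least a $1-\varepsilon$ fraction of dilemmas, and satisfies*
$$u_i(\theta)\le\frac{\alpha(S)}{C-\varepsilon}\qquad\text{for every }i\in S .$$

*Proof.* Take $\sigma$ and $E$ from (M2), and an integer $J\ge2/\varepsilon$. Scaling positions and masses by the same factor preserves (M2), so assume $|E|=2/J$. Then $J\|\sigma\|\le1/(C-\varepsilon)$.

Tile $\mathbb T$ with $J$ translates of $E$, each carrying a translate of $\sigma$. For each atom, at position $q_i$ with mass $k_i$, create a type with
$$\varphi(-\theta_i)=q_i,\qquad \alpha_i=\frac{k_i}{J\|\sigma\|}\ge(C-\varepsilon)k_i .$$
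Each tile has weight $1/J$, and $u_i(\theta)=\delta(\varphi(\theta),q_i)$ for $\theta\in\Pi$.

Every open arc of length 1 contains a tile, so every open half-plane of $\Pi$ contains a preference vector. Almost every dilemma is therefore contested.

Given $\theta\in\Pi$, take a tile containing $\varphi(\theta)$. By (M2), for some $t>0$ that tile has atoms of total mass at least $t$ within distance $t$ of $\varphi(\theta)$. Let $S$ be the corresponding coalition. Then $(C-\varepsilon)t\le\alpha(S)\le1/J\le\varepsilon$, and every member has agreement at most $t$.

Finally, the vectors of $S$ lie in a sector of angle less than $\pi$. Its two extreme members disagree with probability at most $2/J\le\varepsilon$. Whenever those two agree, all of $S$ agrees. ∎

Letting $\varepsilon\to0$ shows that, for $d=2$, no mechanism can guarantee $\kappa$-EJR for any $\kappa<C$. In higher dimensions, the same holds for every mechanism whose output is a linear combination of the reports. This includes every scheme for reweighting the average.

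**The angular mean loses more.** Take $d=2$ and a spherically symmetric distribution. The angular mean minimizes $\sum_i\alpha_iD(\theta,\theta_i)^2$. Put a type of weight $1-\beta$ at $0\in\mathbb T$ and two types of weight $\beta/2$ at $1\pm r$, where $\beta$ is small and $r$ is slightly above $\beta/2$.

At a point $x$ with $|x|\le r$, the objective equals $x^2+\beta(1-r)^2$. It is at least $\beta(1-\beta+r^2)$ when $r\le|x|\le1-r$, and at least $(1-\beta)(1-r)^2$ elsewhere. The unique minimizer is thus $x=0$. The minority is unanimous on a $1-2r$ fraction of dilemmas, yet each member has agreement only $r\approx\beta/2$.

### 4.3 The Factor $C$ Is Always Attainable

We begin with planar populations, where the guarantee is strongest.

**Theorem 2.** *For every tie-free distribution, if the preference vectors lie in a two-dimensional subspace $\Pi$, then some $\theta\in\Pi$ satisfies*
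$$b(S,\theta)\ge\alpha(S)/C\qquad\text{for every coalition }S .$$
*In particular, $\theta$ is in the $C$-core. If the vectors span $\Pi$, then some reweighted average satisfies this inequality on contested cases.*

*Proof.* Apply Lemma 1(b) to the masses $\alpha_i$ at the points $\varphi(-\theta_i)$. The first claim follows from (2).

For the second, condition $\nu$ on contested cases and take $\theta$ from the first claim. Let $K$ be the cone generated by the preference vectors. If $K=\Pi$, we are done.

Otherwise $K$ is a sector of angle at most $\pi$, bounded by two preference vectors. These two disagree on almost every contested dilemma. After shifting $\varphi$, we therefore have $\varphi(K\setminus\{0\})=[0,1]$. Write $\varphi(\theta)=\pm x$ with $x\in[0,1]$, and choose $\theta'\in K$ with $\varphi(\theta')=x$. For all $y\in[0,1]$,
$$|x-y|\le\min\{x+y,\ 2-x-y\}=\delta(-x,y).$$
Hence every type agrees with $\theta'$ at least as often as with $\theta$. ∎

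In higher dimensions, Lemma 3 handles all entitlements up to $1/3$. A larger entitlement can arise only from a cohesive majority, and that majority tells us where to look.

**Theorem 3.** *For every $d\ge2$, every tie-free distribution and every population, there is a vector $\theta$ that satisfies $C$-FJR and*
$$b(S,\theta)\ge\min\{\alpha(S)/C,\ 1/3\}\qquad\text{for every coalition }S.\tag{3}$$
*In particular, every minority has a member with agreement at least $\alpha(S)/C$, and no minority $C$-blocks $\theta$. If the preference vectors do not lie on a line, then (3) and $C$-EJR can be achieved together by a linear combination of them.*

*Proof.* Let $V$ be a subspace of dimension at least 2 containing the preference vectors. Define
$$P=\max\Big\{\alpha(A)\min_{i\in A}u_i(\theta'):\ A\text{ a coalition},\ \theta'\in V,\ \|\theta'\|=1\Big\}.$$
We will find $\theta\in V$ such that, for every $S$,
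$$b(S,\theta)\ge\min\big\{\alpha(S)/C,\ \max\{1/3,\,P/C\}\big\}.\tag{4}$$
Two cases are possible.

*Case 1: $P\le C/3$.* Lemma 3, applied to any plane in $V$, gives (4).

*Case 2: $P>C/3$.* Note that $C/3>1/2$. Let $A$ and $\theta_0$ attain $P$, and write
$$a=\alpha(A),\qquad w=\min_{i\in A}u_i(\theta_0),\qquad\mu=1-a<1/2 .$$
If $\mu=0$, put $\theta=\theta_0$. Otherwise, take a plane in $V$ through $\theta_0$, and let $\Gamma$ be its set of vectors within $D$-distance $\mu$ of $\theta_0$. By Proposition 1, the distance from one end of this arc takes every value in $[0,2\mu]$. Apply Lemma 2 with $O=N\setminus A$, $m=\mu$ and $\ell=2\mu$. By (2), the resulting $\theta\in\Gamma$ has $b(S,\theta)\ge\alpha(S)/C$ for every coalition disjoint from $A$.

Every other coalition contains some $i\in A$. By (1) and the AM–GM inequality,
$$u_i(\theta)\ge w-\mu=a+w-1\ge2\sqrt P-1\ge P/C .$$
The last step holds because $2\sqrt P-1-P/C$ is concave in $P$ and positive at $P=1/2$ and at $P=1$. This proves (4).

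Inequality (4) implies (3). Now suppose some $\theta'\in V$ gives every member of $S$ agreement at least $w'$. Then $\alpha(S)w'\le\min\{\alpha(S),P\}$, so (4) gives $b(S,\theta)\ge\alpha(S)w'/C$. Taking $V=\mathbb R^d$ yields $C$-FJR. Taking $V$ to be the span of the preference vectors yields $C$-EJR. The claim about minorities follows from $1/(2C)<1/3$. ∎

By Theorems 1 and 3, **the smallest factor achievable on all instances is exactly $C$**, for EJR, for FJR, and for stability against minorities. Among linear combinations of reports that do not lie on a line, $C$ is the exact EJR factor in each fixed dimension and under each fixed tie-free distribution.

### 4.4 Full Shares Away from the Plane

The obstruction in Theorem 1 uses arbitrarily small coalitions. Such an obstruction can exist only for planar populations.

**Theorem 4.** *For every tie-free distribution, if the preference vectors span at least three dimensions, then some reweighted average $\theta$ satisfies $b(S,\theta)\ge\alpha(S)$ on contested cases for every coalition with $\alpha(S)\le1/32$.*

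*Proof sketch.* If every reweighted average failed, the cone of reweighted averages would contain a large triangle. We cut this triangle along seven well-separated curves. By Lemma 2, spoiling all seven would take more than the total weight of the population. (See Appendix A for the full proof.) ∎

Theorem 4 promises nothing proportional to larger coalitions. In high dimension, and with unrestricted aggregate vectors, we can protect small and large groups together. For $d\ge200$, put
$$\gamma=\frac12-\sqrt{\frac2{d-3}}>0.399 .$$

**Lemma 4.** *Let $d\ge200$. Fix a vector $\theta_0$ and a coalition $O$ of weight $\mu$, and put $s=\min\{\mu,1/2\}$. There is a vector $\theta$ with $D(\theta_0,\theta)=s$ such that*

*(i) $\alpha\{i\in O:u_i(\theta)<s\}\le\mu/2$, and*

*(ii) $\alpha\{i\in O:u_i(\theta)\le t\}\le t$ whenever $0\le t\le2\gamma s$.*

*Proof sketch.* Moving distance $s$ from $\theta_0$ in two opposite directions gives each type average agreement at least $s$. The Borsuk–Ulam theorem supplies a connected family of directions in which most vulnerable types are nearly indifferent between the two moves. Lemma 2 then selects a direction in this family that protects the remaining types. (See Appendix B for the full proof.) ∎

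**Theorem 5.** *For every $d\ge200$, every tie-free distribution and every population, there is a vector $\theta$ such that:*

1. *$b(S,\theta)\ge\alpha(S)$ for every coalition with $\alpha(S)\le\gamma$;*
2. *$u_i(\theta)\ge\alpha_i$ for every type $i$;*
3. *$\theta$ satisfies $\kappa$-FJR with $\kappa=(1+\gamma)^2/(4\gamma)$. This factor is below $1.23$ and tends to $9/8$ as $d\to\infty$.*

*Proof.* Let $G$ be the maximum of $\alpha(A)+\min_{i\in A}u_i(\theta_0)-1$ over coalitions $A$ and unit vectors $\theta_0$. Put $H=\max\{G,\gamma\}$. We first find $\theta$ with
$$b(S,\theta)\ge\min\{\alpha(S),H\}\qquad\text{for every }S.\tag{5}$$

If $G\le\gamma$, then Lemma 4(ii), with $O=N$ and any $\theta_0$, gives (5).

If $G>\gamma$, let $A$ and $\theta_0$ attain $G$. When $A=N$, take $\theta=\theta_0$. Otherwise apply Lemma 4 with $O=N\setminus A$. Since $s\le1-\alpha(A)$, every member of $A$ retains agreement at least $G$. It remains to consider coalitions $S\subseteq O$. We have $\alpha(A)\ge G>1/3$, and hence $\mu\le4s/3$. Write $t=b(S,\theta)$.

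- If $t\le2\gamma s$, then (ii) gives $\alpha(S)\le t$.
- If $2\gamma s<t<s$, then (i) gives $\alpha(S)\le\mu/2\le2s/3<t$.
- If $t\ge s$, then either $s=\mu\ge\alpha(S)$, or $s=1/2>\alpha(A)\ge G$.

This proves (5), and with it item 1. Item 2 follows because $G\ge\alpha_i$, as the choice $A=\{i\}$ and $\theta_0=\theta_i/\|\theta_i\|$ shows.

For item 3, suppose some vector gives all of $S$ agreement at least $w$. Then $\alpha(S)+w\le1+H$, so
$$\alpha(S)w\le(1+H)^2/4\le\kappa H .$$
The last step uses that $(1+x)^2/(4x)$ decreases on $(0,1]$. Now apply (5). ∎

## 5 Discussion

**The cost of committing to one vector.** Under randomized dictatorship, every member of a coalition that is unanimous on a fraction $w$ of dilemmas has expected agreement at least $\alpha(S)w$. Rules that are free to decide each case separately can also satisfy EJR [4]. The loss in Theorem 1 therefore comes from committing to one linear rule. It is invisible in models where only homogeneous groups have claims.

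**Scope of the guarantees.** Our positive results are existence theorems. They use the true preferences and the distribution of dilemmas, and they do not resolve the strategic problems identified in [6]. Theorem 1 applies to any mechanism under the stated restriction on its output, whatever the participants report, because it constrains every possible outcome.

Unlike reweighted averages, the vectors in Theorems 3 and 5 may overrule a unanimous verdict. They can nevertheless be made Pareto optimal among linear rules, since all our guarantees survive an increase in everyone's agreement.

**Open questions.** We have not determined the best EJR factor for unrestricted vectors in a fixed dimension $d\ge3$. It is at most $C$, and it is below $1.23$ for $d\ge200$. We also do not know whether the $C$-core is always nonempty when majorities may block and the population is not planar. Inequality (3) shows that the $3$-core is always nonempty.

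**Conclusion.** One linear rule can always give some member of every minority a $1/C\approx63.8\%$ portion of that minority's proportional share. No larger portion can be promised in general. A designer who needs more must use additional structure, such as higher dimension, or go beyond a single linear rule.

## Appendix A: Full Proof of Theorem 4

Condition $\nu$ on contested cases. Let $K$ be the set of reweighted averages, and put $\tau=1/32$. Suppose, for contradiction, that every $\theta\in K$ has a coalition $S_\theta$ with
$$b(S_\theta,\theta)<\alpha(S_\theta)\le\tau .$$
Then every $\theta\in K$ is at distance more than $1-\tau$ from some preference vector.

**A large triangle.** Pick $p,q\in K$ with $D(p,q)>1-\tau$. By adding a small multiple of a preference vector to $q$, we may assume that $p$ and $q$ are linearly independent. Let $c\in[p,q]$ satisfy $D(p,c)=1/2$. In the same way, since $K$ spans at least three dimensions, we can pick $v\in K$ outside the span of $p$ and $q$ with $D(c,v)>1-\tau$.

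The triangle with vertices $p,q,v$ lies in $K$. Every $y\in[p,q]$ is within $1/2$ of $c$, so $D(v,y)>1/2-\tau$.

**Seven level sets.** For $j=1,\dots,7$, put $s_j=(2j+1)\tau\le1/2-\tau$. Let $\Gamma_j$ be the set of points of the triangle at distance $s_j$ from $v$.

By Proposition 1, each segment $[v,y]$ with $y\in[p,q]$ meets $\Gamma_j$ in a nonempty closed interval. The set of pairs $(y,r)\in[p,q]\times[0,1]$ with $(1-r)v+ry\in\Gamma_j$ is therefore compact, with nonempty connected fibers over a connected base. It is connected, and so is its image $\Gamma_j$.

Take $x\in\Gamma_j\cap[v,p]$ and $x'\in\Gamma_j\cap[v,q]$. A dilemma separates at most two of the three pairs among $p,q,v$, so $D(v,p)+D(v,q)\le2-D(p,q)$. Consequently,
$$D(x,x')\ge D(p,q)-\big(D(v,p)-s_j\big)-\big(D(v,q)-s_j\big)>2s_j-2\tau=j/8 .$$
Thus $D(x,\cdot)$ takes every value in $[0,j/8]$ on $\Gamma_j$.

**Counting weight.** Let $O_j$ consist of the types whose agreement is below $\tau$ somewhere on $\Gamma_j$. Distinct level sets are at distance at least $2\tau$, so (1) shows that the sets $O_j$ are disjoint.

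Lemma 2 gives $\theta\in\Gamma_j$ with
$$\alpha\{i\in O_j:u_i(\theta)\le t\}\le\frac{16C\,\alpha(O_j)}{j}\,t\qquad\text{for all }t\ge0 .$$
Now $S_\theta\subseteq O_j$. Taking $t=b(S_\theta,\theta)<\alpha(S_\theta)$ therefore forces $\alpha(O_j)>j/(16C)$. Summing over $j$ gives
$$1\ge\sum_{j=1}^7\alpha(O_j)>\frac{28}{16C}>1,$$
a contradiction. ∎

## Appendix B: Full Proof of Lemma 4

Put $k=d-3$. Let $\Sigma$ be the unit sphere in $\theta_0^\perp$, which is a sphere of dimension $k+1$.

**Step 1: opposite moves.** For $\xi\in\Sigma$, choose a vector $\theta_\xi=(\cos r)\theta_0+(\sin r)\xi$, with $r\in[0,\pi]$, at distance $s$ from $\theta_0$. By Proposition 1, such a vector exists, any two choices are at distance 0, and $D(\theta_\xi,\theta_{-\xi})=2s$.

The map $\xi\mapsto\theta_\xi$ is continuous with respect to $D$. Indeed, if $\xi_j\to\xi$, then every subsequential limit of the chosen angles is a valid choice of angle for $\xi$.

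Let $F_\xi$ be the set of dilemmas on which $\theta_\xi$ differs from $\theta_0$. Then $\nu(F_\xi)=s$ and $\nu(F_\xi\triangle F_{\xi'})=D(\theta_\xi,\theta_{\xi'})$. Hence
$$g_\xi=\mathbf 1_{F_\xi}-\mathbf 1_{F_{-\xi}}$$
defines a continuous odd map from $\Sigma$ to $L^2(\nu)$. Each $g_\xi$ has mean zero and $\|g_\xi\|^2=2s$.

Let $\chi_i$ be the indicator that type $i$ agrees with $\theta_0$. Put $p_i=u_i(\theta_0)$ and $v_i=\chi_i-p_i$. Since $u_i(\theta_\xi)=p_i+s-2\int_{F_\xi}\chi_i\,d\nu$, we have
$$h_i(\xi):=\tfrac12\big(u_i(\theta_\xi)-u_i(\theta_{-\xi})\big)=-\langle v_i,g_\xi\rangle .$$
By (1), the two agreements sum to at least $2s$, so
$$u_i(\theta_\xi)\ge s+h_i(\xi).\tag{6}$$
Also by (1), a type with $p_i\ge2s$ always has $u_i(\theta_\xi)\ge s$. Let $O'=\{i\in O:p_i<2s\}$.

**Step 2: balanced directions.** Consider the positive semidefinite finite-rank operator
$$Tg=\sum_{i\in O'}\alpha_i\langle v_i,g\rangle v_i .$$
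Its trace is
$$\sum_{i\in O'}\alpha_ip_i(1-p_i)\le\mu\min\{2s,1/4\}\le2s^2,$$
where the last step holds both when $s=\mu$ and when $s=1/2$. Its $k$th largest eigenvalue is therefore at most $2s^2/k$.

Let $\operatorname{med}(\xi)$ be the midpoint of the lower and upper $\alpha$-weighted medians of $(h_i(\xi))_{i\in O}$. This function is continuous and odd. Let $Z$ be the set of $\xi$ for which $\operatorname{med}(\xi)=0$ and $g_\xi$ is orthogonal to $k-1$ leading eigenvectors of $T$. Thus $Z$ is the zero set of a continuous odd map $\Phi:\Sigma\to\mathbb R^k$.

Let $\xi\in Z$. At least half the weight of $O$ has $h_i(\xi)\ge0$, so (6) shows that $\theta_\xi$ satisfies (i). Moreover,
$$\sum_{i\in O'}\alpha_ih_i(\xi)^2=\langle Tg_\xi,g_\xi\rangle\le4s^3/k .$$
Together with (6), this gives
$$\alpha\{i\in O:u_i(\theta_\xi)\le t\}\le\frac{4s^3}{k(s-t)^2}\qquad(0\le t<s).\tag{7}$$
For $t\le s/2$, the right side is at most $m:=16s/k$, and $m\le s/10$. For $t\le2\gamma s$, it is at most $s/2$. Hence every $\xi\in Z$ satisfies (ii) in the range $m\le t\le2\gamma s$. It remains to handle $t<m$.

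**Step 3: a component of $Z$ contains an antipodal pair.** Suppose that none does. In a compact Hausdorff space, points in different components are separated by a clopen set. Each $\xi\in Z$ therefore has a neighborhood $U$, clopen in $Z$, that omits $-\xi$. Replacing $U$ by $U\setminus(-U)$ makes it disjoint from $-U$.

Cover $Z$ by finitely many of the sets $U_j\cup(-U_j)$. For $\xi\in Z$, take the first such set containing $\xi$, and put $f(\xi)=1$ if $\xi\in U_j$ and $f(\xi)=-1$ otherwise. This function is continuous and odd. Extend it to $\Sigma$ by Tietze's theorem, and replace the extension by its odd part. Then $(\Phi,f):\Sigma\to\mathbb R^{k+1}$ is continuous, odd and nowhere zero. This contradicts the Borsuk–Ulam theorem.

**Step 4: small thresholds.** Let $Z_0$ be a component of $Z$ containing a pair $\pm\xi_0$. On $Z_0$, the continuous function $\xi\mapsto D(\theta_{\xi_0},\theta_\xi)$ takes every value in $[0,2s]$. By (7), the set
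$$O''=\{i\in O:u_i(\theta_{\xi_0})\le s/2\}$$
has weight at most $m$.

Apply Lemma 2 to $O''$ with $\ell=4m$. It gives $\xi\in Z_0$ with $D(\theta_{\xi_0},\theta_\xi)\le4m$ and
$$\alpha\{i\in O'':u_i(\theta_\xi)\le t\}\le Ct/2\le t\qquad\text{for all }t\ge0 .$$
Every $i\in O\setminus O''$ has $u_i(\theta_\xi)>s/2-4m\ge m$. So (ii) also holds for $t<m$. Since $\xi\in Z$, Step 2 supplies (i) and the rest of (ii), and $\theta=\theta_\xi$ proves the lemma. ∎
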